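\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Inertia Width and the Approximation of Mixed Integer\\ Quadratic Programs with Many Negative Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Pia recently showed that an $\epsilon$-approximate solution to a mixed integer quadratic program can be found in time polynomial in the input size and in $1/\epsilon$, if the number $p$ of integer variables and the number $k_-$ of negative eigenvalues of the Hessian are fixed.
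We prove that $k_-$ can be replaced by a smaller parameter, which we call the inertia width.
It is invariant under affine changes of variables, it never exceeds $k_-$, and it can equal one when all eigenvalues are negative.
The algorithm is deterministic, returns an exactly feasible point, and is given no structural information.
For fixed $p$, it covers instances of bounded treewidth. It also covers block-angular and multistage instances with boundedly many links and any number of blocks of any size, each with boundedly many negative eigenvalues.
The exponent of the running time is linear in $p$ and in the width, and the linear dependence on the width is optimal under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

We study the mixed integer quadratic program
\begin{equation}
\label{MIQP}\tag{MIQP}
\min\ \{ f(x) := x^\T H x + h^\T x \ : \ Wx \le w, \ x \in \Z^p \times \R^{n-p} \}.
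\end{equation}
All data are rational, $H$ is symmetric, and $W$ has $m \ge 1$ rows.
We write $P := \{x \in \R^n : Wx \le w\}$, we write $S$ for the feasible set, and we write $k_-$ for the number of negative eigenvalues of $H$.
For a function $g$ and a nonempty set $A$, let $\osc_A g := \sup_A g - \inf_A g$.
A point $x \in S$ is an \emph{$\epsilon$-approximate solution} if
$$
f(x) - \inf\nolimits_S f \le \epsilon \cdot \osc_S f .
$$
As in \cite{dPJacobi}, every feasible point qualifies when $\osc_S f = \infty$.
Throughout, $L$ denotes the total binary encoding length of the instance and of $\epsilon$.

Del Pia \cite[Theorem~1]{dPJacobi} proved that, for fixed $p$ and $k_-$ and for $f$ bounded below on $S$, an $\epsilon$-approximate solution can be found in time polynomial in $L$ and $1/\epsilon$.
Among statements that refer only to $p$ and to the inertia of $H$, this identifies the tractable cases exactly.
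However, it gives no polynomial bound for an instance made of many loosely coupled parts, each with one negative eigenvalue.
We show that negative eigenvalues only have to be counted part by part.

Let $[m] := \{1,\dots,m\}$ index the constraints.
For $X \subseteq [m]$, let $\bar X := [m] \setminus X$, and let $W_X$ consist of the rows of $W$ indexed by $X$.
The directions that affect only the constraints in $X$ form the subspace
$$
V_X := \{ v \in \R^n : W_{\bar X} v = 0 \}.
$$
Let $\nu(X)$ be the number of negative eigenvalues of the form $v^\T H v$ restricted to $V_X$, and let
$$
\rho(X) := \codim (V_X + V_{\bar X}) + \rank H|_{V_X \times V_{\bar X}} ,
$$
where the last term is the rank of the bilinear form $v^\T H v'$ on $V_X \times V_{\bar X}$.
When $\rank W = n$, the number $\rho(X)$ has a simple meaning (Lemma~\ref{lem basic}). It is the least number of linear forms that must be held constant for the continuous problem to split into two independent problems, one with the constraints $X$ and one with the constraints $\bar X$.

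A \emph{layout} is a rooted tree whose nodes are nonempty subsets of $[m]$, whose root is $[m]$, and in which every internal node is the disjoint union of its two children.
Leaves may have any size.
The \emph{width} of a layout is the largest of the numbers $\rho(X)$, for $X$ a non-root node, and $\nu(X)$, for $X$ a leaf.
The \emph{inertia width} $\omega$ of the instance is the least width of a layout.
The layout with a single node has width $\nu([m]) = k_-$, so
$$
\omega \le k_- .
$$
Like $k_-$, the inertia width is unchanged by invertible affine changes of variables, and it changes by at most $r$ when a symmetric matrix of rank $r$ is added to $H$.
Our main result is the following.

\begin{theorem}[Approximation algorithm for bounded inertia width]
\label{th main}
There is a deterministic algorithm that, given an instance of \eqref{MIQP} and a rational $\epsilon \in (0,1]$, returns an $\epsilon$-approximate solution or correctly reports that $S$ is empty.
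Its running time on a Turing machine is
$$
\gamma(p) \cdot \Big( \frac{m+n}{\epsilon} \Big)^{O(p+\omega+1)} \cdot L^{O(1)},
$$
where $\gamma$ depends only on $p$. Neither $\omega$ nor a layout is part of the input.
\end{theorem}

For fixed $p$ and $\omega$ the running time is polynomial in $L$ and $1/\epsilon$, so Theorem~\ref{th main} implies Theorem~1 of \cite{dPJacobi}.
It also applies to the following classes, in each of which $k_-$ can be as large as $n$.

\begin{corollary}
\label{cor classes}
Fix $p,k,s,t,\tau$. In each of the following cases, the task in Theorem~\ref{th main} can be carried out in time polynomial in $L$ and $1/\epsilon$.
\begin{enumerate}
\item[(a)] \emph{Block-angular instances.} The variables are divided into $s$ linking variables and any number of blocks. No nonzero entry of $H$ joins two different blocks, all but $t$ constraints involve at most one block, and the principal submatrix of $H$ on each block has at most $k$ negative eigenvalues.
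\item[(b)] \emph{Multistage instances.} The variables are divided into groups $z_0,y_1,z_1,\dots,y_\ell,z_\ell$, and each $z_i$ has at most $s$ variables. Each constraint and each monomial of $f$ involves only $z_{i-1},y_i,z_i$ for some $i$, and the principal submatrix of $H$ on each $y_i$ has at most $k$ negative eigenvalues.
\item[(c)] \emph{Bounded treewidth.} The graph whose vertices are the variables and the constraints, and whose edges are given by the nonzero entries of $W$ and the nonzero off-diagonal entries of $H$, has treewidth at most $\tau$.
\end{enumerate}
\end{corollary}

The remaining restrictions are needed unless $\mathrm P = \mathrm{NP}$.
Integer linear feasibility has $\omega = 0$, so $p$ must be fixed.
Quadratic programming with $k_- = 1$ is NP-hard \cite{PV}, and this rules out a running time polynomial in $\log(1/\epsilon)$, as explained in \cite{dPJacobi}.
Proposition~\ref{prop ETH} shows that, under the Exponential Time Hypothesis (ETH), the exponent must grow linearly with $\omega$.
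We do not optimize its constant. In particular, when $\omega = k_-$, our dependence on $1/\epsilon$ is worse than that of \cite{dPJacobi}. What we improve is the class of instances handled in polynomial time.

\medskip\noindent\textbf{Related work.\ }
Vavasis \cite{Vav} treated continuous problems with fixed $k_-$.
Del Pia treated mixed integer problems with a concave objective of fixed rank \cite{dP18}, with any objective of fixed rank \cite{dP23}, and with fixed $k_-$ \cite{dPJacobi}.
The paper \cite{Vav} also gives a scheme for separable quadratic knapsack problems that is polynomial in $k_-$. These problems fall under Corollary~\ref{cor classes}(a).
In fixed dimension, the same notion of approximation is achievable for all polynomial objectives \cite{DHKW,Hil}.

Two structural results are closest to ours.
Del Pia \cite{dPtwo} solves exactly the instances of Corollary~\ref{cor classes}(a) in which $t=0$, the blocks have fixed size, and all integer variables are linking variables.
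He also shows that exact solution becomes NP-hard with two linking constraints, or with one large convex block. Corollary~\ref{cor classes}(a) approximates both of these cases.
Bienstock and Mu\~noz \cite{BM} approximate polynomial programs of bounded treewidth, allowing nonlinear constraints and many binary variables.
Their solutions may violate the constraints, and their errors are measured against the norms of the coefficients instead of $\osc_S f$.

The first term of $\rho$ is the connectivity function of the row matroid of $W$. Matroid connectivity was used for integer programming by Cunningham and Geelen \cite{CG}.
When $\rank W = n$, the whole of $\rho$ is a cut-rank function, and we find layouts by adapting the algorithm of Oum and Seymour \cite{OS}.
Allowing large leaves of a tractable kind follows the hybrid width parameters of Eiben, Ganian, Hamm, and Kwon \cite{EGHK}.

\medskip\noindent\textbf{The main obstacle.\ }
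It is natural to discretize the few linear forms that cross each cut of a layout and to apply dynamic programming.
Neighboring parts then agree only approximately, and each term of the objective is evaluated only approximately.
Either error can be fatal.

\begin{example}
The system $x_1 = 0$, $x_{i+1} = 2x_i$ for $i<n$, $x \in [0,1]^n$ has only the solution $0$.
The point with $x_i = 2^{i-n}$ violates a single equation, by $2^{1-n}$, and yet it has $x_n = 1$.
Next, consider $f(x) = 2^n(x_1^2 - x_n^2) + x_1$ on the set $0 \le x_1 = x_2 = \dots = x_n \le 1$.
The oscillation of $f$ is $1$, while two of its monomials have oscillation $2^n$.
\end{example}

\noindent\textbf{Our approach.\ }
We keep a point of the whole polytope $P$ at every node of the layout, and we measure the disagreement across a cut relative to $P-P$.
All disagreements can then be removed at once, by mixing each of these points with a small amount of other points of $P$. The results glue to an exactly feasible point.
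To control the objective, we write $f$ as a sum of one quadratic function per node, each with oscillation $O(k^2) \osc_P f$, where $k$ is the width of the layout. This removes the cancellation seen in the example.
Integer variables are handled separately, by branching on flat directions as in \cite{Len,dP23,dPJacobi}.
No simultaneous diagonalization is needed.

Mixing has been used to repair nearly consistent local solutions in constraint satisfaction \cite{RS}, and moving functions across separators is the reparameterization technique for graphical models \cite{WJW}.
Our contribution is to carry out both steps with a loss that does not depend on the coefficients or on the shape of $P$.

\medskip\noindent\textbf{Organization of the paper.\ }
Section~\ref{sec width} studies the inertia width and shows how to find a layout.
Section~\ref{sec cont} solves the continuous problem.
Section~\ref{sec int} adds the integer variables and proves Theorem~\ref{th main} and Corollary~\ref{cor classes}.

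\section{Inertia width}
\label{sec width}

\subsection{Basic properties}

Note that $\rho(X) = \rho(\bar X)$.
We call two subspaces \emph{$H$-orthogonal} if $v^\T H v' = 0$ whenever $v$ is in the first and $v'$ is in the second. We define
$$
U_X := \{ v \in V_X : v^\T H v' = 0 \text{ for all } v' \in V_{\bar X} \}.
$$
If $\rank W = n$, then $U_\emptyset = V_\emptyset = \{0\}$, $U_{[m]} = \R^n$, and $\rho(\emptyset) = \rho([m]) = 0$.

\begin{lemma}
\label{lem basic}
Assume $\rank W = n$.
\begin{enumerate}
\item[(i)] If $X \subseteq Y$, then $U_X \subseteq U_Y$ and $\nu(X) \le \nu(Y)$. If $|X| = 1$, then $\nu(X) \le 1$.
\item[(ii)] If $[m]$ is the disjoint union of $X_1,\dots,X_j$, then the sums $\sum_i V_{X_i}$ and $\sum_i U_{X_i}$ are direct, and the latter has codimension at most $\sum_i \rho(X_i)$.
\item[(iii)] Let $V' \subseteq V_X$ and $V'' \subseteq V_{\bar X}$ be $H$-orthogonal, and let $\delta := \codim(V'+V'')$. Then $\rho(X) \le \delta$, with equality for $V' = U_X$ and $V'' = V_{\bar X}$. If $H$ restricted to $V'$ has at most $k$ negative eigenvalues, then $\nu(X) \le k + \delta$.
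\end{enumerate}
\end{lemma}

\begin{proof}
The map $v \mapsto Wv$ is injective, and it sends $V_X$ to vectors supported on $X$.
This gives $\dim V_X \le |X|$ and the directness in (ii).
If $X \subseteq Y$, then $V_X \subseteq V_Y$ and $V_{\bar Y} \subseteq V_{\bar X}$. Part (i) follows.

By directness, $\codim(V_X+V_{\bar X}) = n - \dim V_X - \dim V_{\bar X}$. Hence
$$
\dim U_X = \dim V_X - \rank H|_{V_X \times V_{\bar X}} = n - \dim V_{\bar X} - \rho(X) = \rank W_X - \rho(X).
$$
This proves the equality case of (iii). It also proves (ii), because $\sum_i \rank W_{X_i} \ge n$.

For the rest of (iii), let $a := \dim V_X - \dim V'$ and $b := \dim V_{\bar X} - \dim V''$.
The first term of $\rho(X)$ equals $\delta - a - b$, and the second is at most $a+b$.
Finally, $\nu(X) \le k + a \le k + \delta$.
\end{proof}

The next lemma describes the effect of adding constraints. It makes no assumption on $\rank W$.

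\begin{lemma}
\label{lem add}
Consider a layout of width at most $k$ and a leaf $Y$.
Append the rows of a matrix $C$ to $W$, and add their indices to $Y$ and to its ancestors.
The new layout has width at most $k + \rank C$.
It has width at most $k$ if (a) the row space of $C$ lies in that of $W_Y$, or (b) the row spaces of $C$ and $W$ meet only in $0$.
\end{lemma}

\begin{proof}
For a node $X$, let $Z$ be the one of $X,\bar X$ that contains $Y$.
The space $V_Z$ is unchanged, and $V_{\bar Z}$ is replaced by $V_{\bar Z} \cap \ker C$.
So $\nu(X)$ and the second term of $\rho(X)$ do not increase, and the first term increases by at most $\rank C$.
In case (a), $V_{\bar Z} \subseteq \ker W_Y \subseteq \ker C$, so nothing changes.
In case (b), $\ker W + \ker C = \R^n$.
Since $\ker W \subseteq V_{\bar Z}$, this gives $V_{\bar Z} = \ker W + (V_{\bar Z} \cap \ker C)$.
Since also $\ker W \subseteq V_Z$, the sum $V_Z + V_{\bar Z}$ is unchanged.
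\end{proof}

\subsection{Instances of small width}

\begin{proposition}[Width of structured instances]
\label{prop classes}
Assume $\rank W = n$. In cases (a), (b), (c) of Corollary~\ref{cor classes}, the inertia width is at most $k+s+2t$, $k+2s$, and $\tau+1$, respectively.
\end{proposition}

\begin{proof}
In each case we give a layout and subspaces $V',V''$ to which Lemma~\ref{lem basic}(iii) applies. Empty and repeated sets are dropped from the layouts.

(a) Call the $t$ constraints that may involve several blocks exceptional.
Assign every other constraint that involves a block to that block, and assign the remaining constraints to blocks arbitrarily.
Take any layout whose leaves are the resulting classes.
For a node $X$, let $J$ be the union of the blocks to which the constraints in $X$ are assigned, and let $J'$ be the union of the other blocks.
Let $V'$ and $V''$ consist of the vectors that are annihilated by the exceptional rows and are supported on $J$ and on $J'$, respectively.
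Then $\delta \le s+2t$. If $X$ is a leaf, then $J$ is a single block.

(b) Assign each constraint to a stage $i$ as in the statement.
The nodes are the classes of the single stages and the unions of the classes of stages $1,\dots,i$.
For the node of stages $a,\dots,b$, let $V'$ be the coordinate subspace of $y_a,z_a,\dots,z_{b-1},y_b$.
Let $V''$ be the coordinate subspace of all other variables except those in $z_{a-1}$ and $z_b$.
Then $\delta \le 2s$. For a leaf we may take $a=b$, so that $V'$ is the coordinate subspace of $y_a$.

(c) Take a nice tree decomposition of width at most $\tau$ with an empty root bag.
Consider the singletons and, for each node of the decomposition, the set of vertices forgotten in its subtree.
These sets split the vertex set recursively in two. The edges leaving any such set $D$ are covered by at most $\tau+1$ vertices, namely by a bag or by $D$ itself.
The sets $X = D \cap [m]$ form a layout whose leaves are singletons, and so have $\nu \le 1$.
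Start from the coordinate subspaces of the variables inside and outside $D$, and impose one equation for each vertex of the cover.
For a variable $j$, impose $v_j = 0$ on the subspace of its own side.
For a constraint $i$, impose $W_{\{i\}} v = 0$ on the subspace of the opposite side.
The resulting $V' \subseteq V_X$ and $V'' \subseteq V_{\bar X}$ are $H$-orthogonal, and $\delta \le \tau+1$.
\end{proof}

A standard packing of equations shows that the exponent in Theorem~\ref{th main} has the right order in $\omega$.

\begin{proposition}[Lower bound]
\label{prop ETH}
Under ETH, no algorithm finds $\epsilon$-approximate solutions in time $(L/\epsilon)^{o(\omega)} L^{O(1)}$, even for $p=0$.
\end{proposition}

\begin{proof}
Consider $O(n)$ equations of the form $x_a+x_b+x_c = 1$ in $n$ binary variables.
By the sparsification lemma \cite{IPZ} and the usual linear-size reduction from 3SAT, ETH implies that their solvability cannot be decided in time $2^{o(n)}$.
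Divide the equations into $O(n/\log n)$ groups of size at most $\lceil \log_2 n \rceil$, and add up each group with weights $1,4,4^2,\dots$.
By uniqueness of base-$4$ expansions, the binary solutions are unchanged. The new coefficients are integers in $[0,4n^2]$.

Minimize $f(x) = \sum_i x_i(1-x_i)$ over the points of $[0,1]^n$ that satisfy the new equations, with $\epsilon := 1/(4n^3)$.
Proposition~\ref{prop classes}(a), with one block per variable, gives $\omega = O(n/\log n)$.
Suppose that a binary solution exists.
Then an $\epsilon$-approximate solution $x$ has $f(x) \le \epsilon n/4$, so its $\ell_1$-distance to the nearest binary vector is at most $2f(x) \le 1/(8n^2)$.
That vector violates each new equation by at most $1/2$, and therefore satisfies it.
Since $L/\epsilon = n^{O(1)}$, the assumed algorithm would decide solvability in time $2^{o(n)}$.
\end{proof}

\subsection{Finding a layout}

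We write $M[I,J]$ for the submatrix of $M$ with rows $I$ and columns $J$.

\begin{lemma}
\label{lem cutrank}
If $\rank W = n$, one can compute in polynomial time a symmetric $M \in \Q^{m \times m}$ such that $\rho(X) = \rank M[X,\bar X]$ for all $X \subseteq [m]$.
\end{lemma}

\begin{proof}
After reordering the rows and changing variables, we may assume that $W$ consists of the identity matrix followed by a matrix $W'$. Let
$M := \left[\begin{smallmatrix} H & W'^\T \\ W' & 0 \end{smallmatrix}\right]$.
Write $X = J \cup I$ and $\bar X = J' \cup I'$, where $J,J'$ index rows of the identity and $I,I'$ index rows of $W'$.
With $A := H[J,J']$, $B := W'[I',J]$, and $C := W'[I,J']$, we have
$$
M[X,\bar X] = \begin{bmatrix} A & B^\T \\ C & 0 \end{bmatrix}.
$$
Eliminating with the blocks $B^\T$ and $C$ shows that its rank is $\rank B + \rank C + \rank A|_{\ker B \times \ker C}$.
Up to padding with zeros, $V_X = \ker B$ and $V_{\bar X} = \ker C$.
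So $\rank B + \rank C$ is the first term of $\rho(X)$, and the remaining summand is the second.
\end{proof}

The following proof uses the splitting scheme of \cite{OS}, with one more case to account for large leaves.

\begin{proposition}[Finding a layout]
\label{prop layout}
If $\rank W = n$, a layout of width at most $4\omega+5$ can be computed in time $(m+1)^{O(\omega+1)} L^{O(1)}$.
\end{proposition}

\begin{proof}
For an integer $k \ge 1$, we give a procedure that either fails or returns a layout of width at most $4k+1$, and that does not fail if $k \ge \omega$.
It then suffices to run it for $k = 1,2,\dots$ until it succeeds.

\smallskip\noindent\textbf{The algorithm.}
Call a leaf $B$ \emph{open} if $\nu(B) > k$.
Starting from the layout with one node, we split open leaves until none is left. We maintain the following invariant: all nodes have $\rho \le 4k+1$, and all open leaves have $\rho \le 3k+1$.
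Let $M$ be the matrix of Lemma~\ref{lem cutrank}, and let $B$ be an open leaf. By Lemma~\ref{lem basic}(i), $|B| \ge 2$.

If $\rho(B) \le 3k$, we split off any one element of $B$. The two parts have $\rho \le 1$ and $\rho \le 3k+1$.

If $\rho(B) = 3k+1$, we choose $T \subseteq \bar B$ with $|T| = 3k+1$ that indexes a row basis of $M[\bar B,B]$.
For every $T' \subseteq T$ and every nonsingular submatrix $M[I,J]$ of order at most $k$, including the empty one, we form
$$
M' := M - M[[m],J] \, M[I,J]^{-1} M[I,[m]] .
$$
Let $Z$ be the set of indices reachable from $T'$ in the digraph that has an arc $(i,j)$ whenever $M'_{ij} \ne 0$.
If for some such $Z$ the sets $B \cap Z$ and $B \setminus Z$ are nonempty and satisfy the invariant, we make them the children of $B$. Otherwise the procedure fails.

\smallskip\noindent\textbf{Correctness.}
Each candidate $Z$ has $M'[Z,\bar Z] = 0$, so $\rho(Z) \le \rank(M-M') \le k$.
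The rows of $M[\overline{B \cap Z}, B \cap Z]$ are spanned by those indexed by $T \cup (B \setminus Z)$. Among these, the rows with index outside $Z$ form a submatrix of $M[\bar Z,Z]$.
The same reasoning applies with $\bar Z$ in place of $Z$. Hence
\begin{equation}
\label{eq split}
\rho(B \cap Z) \le |T \cap Z| + k, \qquad \rho(B \setminus Z) \le |T \setminus Z| + k.
\end{equation}

Assume $k \ge \omega$ and consider a layout of width $\omega$.
Starting at its root, move to a child containing at least $2k+1$ elements of $T$ for as long as there is one.
If we stop at a leaf, let $Y$ be that leaf.
Otherwise, let $Y$ be a child of the last node that contains the most elements of $T$, so that $k+1 \le |T \cap Y| \le 2k$.
In both cases $\rho(Y) \le k$.
Take $T' := T \cap Y$, and let $M[I,J]$ be a nonsingular submatrix of $M[Y,\bar Y]$ of order $\rho(Y)$.
Then $M'[Y,\bar Y] = 0$, so the corresponding candidate satisfies $Z \subseteq Y$ and $T \cap Z = T \cap Y$.

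If $k+1 \le |T \cap Y| \le 2k$, both bounds in \eqref{eq split} are at most $3k$.
If instead we stopped at the leaf $Y$, then \eqref{eq split} gives $\rho(B \setminus Z) \le 2k$ and $\rho(B \cap Z) \le 4k+1$, and moreover $\nu(B \cap Z) \le \nu(Y) \le k$.
In both cases the invariant holds.
Neither part equals $B$, because $\rho(B) = 3k+1$ and $\nu(B) > k$. So both parts are nonempty, and the procedure does not fail.

\smallskip\noindent\textbf{Running time.}
There are fewer than $m$ splits, each with at most $2^{3k+1}(m+1)^{2k}$ candidates.
The function $\nu$ is computed in polynomial time by rational symmetric elimination \cite[Theorem~3]{dP23}.
\end{proof}

\section{Approximating continuous quadratic programs}
\label{sec cont}

In this section $P$ is nonempty and bounded, so $\rank W = n$. It need not be full-dimensional.

\subsection{Quadratic functions and grids on a polytope}

\begin{lemma}
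\label{lem quad}
Let $g$ be a polynomial of degree at most two, let $\Gamma := \osc_P g$, and let $x,y,z \in P$. Then
\begin{enumerate}
\item[(i)] $|g((1-\theta)x+\theta y) - g(x)| \le 4\theta\Gamma$ for all $\theta \in [0,1]$;
\item[(ii)] $|g(x + c(y-z)) - g(x)| \le 12c^2\Gamma$ for all $c \ge 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(\theta) := g((1-\theta)x+\theta y)$.
Both $\psi'(0) = 4\psi(\frac12) - 3\psi(0) - \psi(1)$ and $\psi''/2 = 2\psi(0) - 4\psi(\frac12) + 2\psi(1)$ are at most $4\Gamma$ in absolute value.
By symmetry $|\psi'(1)| \le 4\Gamma$. Since $\psi'$ is affine, (i) follows.
For (ii), expand $g$ at $x$.
The linear term is $c\nabla g(x)^\T((y-x)-(z-x))$, which is at most $8c\Gamma$ in absolute value.
The quadratic term is at most $4c^2\Gamma$ in absolute value, by the bound on $\psi''/2$ for the segment from $z$ to $y$.
\end{proof}

The first part of the next lemma is the simplex construction of Lenstra \cite{Len}, also known as a barycentric spanner \cite{AK}.

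\begin{lemma}
\label{lem spanner}
Given a rational subspace $K$, one can compute in polynomial time vertices $v^0,\dots,v^r$ of $P$ with the following properties.
\begin{enumerate}
\item[(i)] The vectors $d^i := v^i - v^0$, for $i=1,\dots,r$, are linearly independent modulo $K$, so $r \le \codim K$. Every $x \in P$ lies in $v^0 + \sum_i \alpha_i(x) d^i + K$ for a unique $\alpha(x)$, and $\alpha(x) \in [-2,2]^r$.
\item[(ii)] Let $\theta \in (0,1]$, let $q \ge r/\theta$ be a positive integer, and let $\mathcal G := \{ v^0 + \sum_i \alpha_i d^i : \alpha \in \frac1q \Z^r \cap [-2,2]^r \}$. For every $x \in P$ there is $z \in P$ with $(1-\theta)x + \theta z \in \mathcal G + K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ be a matrix with kernel $K$, and let $v^0$ be any vertex.
As long as some vertex $v$ has $C(v-v^0)$ outside the span of the vectors $Cd^i$, add it to the list.
Such a vertex is found by minimizing and maximizing over $P$ the forms $a^\T Cx$, for $a$ in a basis of the orthogonal complement of that span.
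Afterwards, each $\alpha_i$ is an affine function on $P$.
As long as some vertex $v$ has $|\alpha_i(v)| > 2$ for some $i$, replace $v^i$ by $v$.
Each replacement multiplies the Gram determinant of $Cd^1,\dots,Cd^r$ by more than $4$.
This determinant is always a positive rational of polynomial size, so there are polynomially many replacements. This proves (i).

For (ii), choose $\beta_i \in [0,1/(q\theta))$ with $(1-\theta)\alpha_i(x) + \theta\beta_i \in \frac1q\Z$.
Then $\sum_i \beta_i \le 1$, so $z := v^0 + \sum_i \beta_i d^i \in P$.
The point $(1-\theta)x+\theta z$ is in $P$, so its coefficients lie in $[-2,2]$.
\end{proof}

\subsection{Gluing and balanced decompositions}

Fix a layout with $N$ nodes and width at most $k$, where $k \ge 1$.
We denote the parent of a non-root node $X$ by $X^\uparrow$, and the children of an internal node $X$ by $X_1,X_2$.
For each leaf $X$, symmetric elimination gives a subspace $U_X^+ \subseteq U_X$, of codimension at most $\nu(X)$ in $U_X$, on which $H$ is positive semidefinite.
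Define
$$
E_X := U_X \oplus U_{\bar X}, \qquad
K_X := \begin{cases}
U_{X_1} \oplus U_{X_2} \oplus U_{\bar X} & \text{if $X$ is internal,} \\
U_X^+ \oplus U_{\bar X} & \text{if $X$ is a leaf.}
\end{cases}
$$
Parts (i) and (ii) of Lemma~\ref{lem basic} give
\begin{equation}
\label{eq spaces}
\codim E_X \le 2k, \qquad \codim K_X \le 3k, \qquad K_X + K_{X^\uparrow} \subseteq E_X \ \text{ for non-root $X$}.
\end{equation}

\begin{lemma}[Gluing]
\label{lem glue}
Suppose we are given a rational point $x^X \in P$ for every node $X$, with $x^X - x^{X^\uparrow} \in E_X$ for every non-root $X$.
Then one can compute in polynomial time a point $x \in P$ such that $x - x^Y \in U_{\bar Y}$ for every leaf $Y$, and $x - x^Y \in K_Y$ for every internal node $Y$.
\end{lemma}

\begin{proof}
In this proof $X$ ranges over the non-root nodes.
Write $x^X - x^{X^\uparrow} = a_X + b_X$ with $a_X \in U_X$ and $b_X \in U_{\bar X}$, and let $x := x^{[m]} + \sum_X a_X$.
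For every node $Y$ we have $x^Y = x^{[m]} + \sum_{X \supseteq Y} (a_X+b_X)$, and hence
$$
x - x^Y = \sum_{X \not\supseteq Y} a_X - \sum_{X \supseteq Y} b_X .
$$
If $X \supseteq Y$, then $b_X \in U_{\bar X} \subseteq U_{\bar Y}$.
If $X \not\supseteq Y$, then $X$ is contained in $\bar Y$ or in a child $Y_i$ of $Y$, so $a_X$ lies in $U_{\bar Y}$ or in $U_{Y_i}$.
This proves both claims on $x-x^Y$.
For a leaf $Y$ we obtain $W_Y x = W_Y x^Y \le w_Y$. The leaves cover $[m]$, so $x \in P$.
\end{proof}

A function $g$ is \emph{invariant under} a subspace $U$ if $g(x+v) = g(x)$ for all $x \in \R^n$ and $v \in U$.

\begin{lemma}[Balanced decomposition]
\label{lem balance}
Let $c := 4k+1$. One can compute in polynomial time polynomials $\varphi_X$ of degree at most two, one for each node, such that:
\begin{enumerate}
\item[(i)] $f = \sum_X \varphi_X$;
\item[(ii)] if $X$ is internal, $\varphi_X$ is invariant under $K_X$;
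\item[(iii)] if $X$ is a leaf, $\varphi_X$ is invariant under $U_{\bar X}$ and convex on every translate of $K_X$;
\item[(iv)] $\osc_P \varphi_X \le 72 c^2 \osc_P f$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.}
Let $X$ be a non-root node.
Apply Lemma~\ref{lem spanner} with $K = E_X$, and extend $d^1,\dots,d^r$ to a basis of a complement $D$ of $E_X$.
Let $a_X(x)$ be the $U_X$-component of $x - v^0$ in the decomposition $\R^n = U_X \oplus U_{\bar X} \oplus D$, and define
$$
G_X(x) := f(x) - f(x - a_X(x)).
$$
For the root, define $G_{[m]} := f$.
Let $\varphi_X := G_X$ if $X$ is a leaf, and $\varphi_X := G_X - G_{X_1} - G_{X_2}$ otherwise.
The sum in (i) telescopes to $G_{[m]} = f$.

\smallskip\noindent\textbf{Invariance.}
We claim that, for every node $X$,
\begin{equation}
\label{eq inv}
G_X \text{ is invariant under } U_{\bar X}, \qquad f - G_X \text{ is invariant under } U_X .
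\end{equation}
This is trivial for the root, so let $X$ be a non-root node.
If $v \in U_{\bar X}$, then $a_X(x+v) = a_X(x)$, and $G_X(x+v) - G_X(x) = 2 v^\T H a_X(x) = 0$.
If $v \in U_X$, then $a_X(x+v) = a_X(x)+v$, so $x - a_X(x)$ does not change. This proves \eqref{eq inv}.

Let $X$ be internal.
The space $U_{\bar X}$ is contained in $U_{\bar X_1}$ and in $U_{\bar X_2}$, so all three terms of $\varphi_X$ are invariant under it.
The space $U_{X_1}$ is contained in $U_X$ and in $U_{\bar X_2}$, so all three terms of
$$
\varphi_X = (f - G_{X_1}) - (f - G_X) - G_{X_2}
$$
are invariant under it. The case of $U_{X_2}$ is symmetric, and (ii) follows.
If $X$ is a leaf, $u \in U_X^+$, and $v \in U_{\bar X}$, then \eqref{eq inv} gives $\varphi_X(x+u+v) = \varphi_X(x) + f(x+u) - f(x)$. This is convex in $(u,v)$, and (iii) follows.

\smallskip\noindent\textbf{Oscillation.}
Let $X$ be a non-root node, let $x \in P$, and let $a := a_X(x)$. By Lemma~\ref{lem spanner}(i),
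$$
(x - v^0) - \sum_{i=1}^r \alpha_i(x) d^i = a + b \quad \text{for some } b \in U_{\bar X}.
$$
The set $P-P$ is convex and symmetric, $|\alpha_i(x)| \le 2$, and $r \le 2k$. Hence $a+b = c(y-z)$ for some $y,z \in P$.
Consider $z' := z + a/c = y - b/c$.
Since $a \in V_X$ we have $W_{\bar X} z' = W_{\bar X} z$, and since $b \in V_{\bar X}$ we have $W_X z' = W_X y$. So $z' \in P$.
As $x - a = x + c(z-z')$, Lemma~\ref{lem quad}(ii) gives $|G_X(x)| \le 12c^2 \osc_P f$.
Therefore $\osc_P G_X \le 24c^2 \osc_P f$. This bound also holds for the root, and (iv) follows.
\end{proof}

\subsection{Approximation algorithm for a given layout}

\begin{proposition}[The continuous case]
\label{prop cont}
Let $P$ be nonempty and bounded. Given a rational $\epsilon \in (0,1]$ and a layout with $N$ nodes and width at most $k$, where $k \ge 1$, one can compute $x \in P$ with
$f(x) \le \min_P f + \epsilon \osc_P f$
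in time $(2kN/\epsilon)^{O(k)} L^{O(1)}$.
\end{proposition}

\begin{proof}
Let $c$ and $\varphi_X$ be as in Lemma~\ref{lem balance}. Define
$$
\theta := \frac{\epsilon}{288c^2N^2}, \qquad q := \lceil 3k/\theta \rceil, \qquad \Gamma := 72c^2 \osc_P f .
$$
The number $\Gamma$ is used only in the analysis.

\smallskip\noindent\textbf{The algorithm.}
For each node $X$, let $\mathcal G_X$ be the grid of Lemma~\ref{lem spanner}(ii) for the subspace $K_X$.
For each $g \in \mathcal G_X$ such that $P \cap (g+K_X)$ is nonempty, compute a minimizer of $\varphi_X$ on this polytope.
By Lemma~\ref{lem balance}, this is a convex quadratic program, so it can be solved exactly in polynomial time \cite{KTK}.
Let $\mathcal L_X \subseteq P$ be the list of these minimizers.

A \emph{selection} is a choice of one point $y^X \in \mathcal L_X$ for each node, such that
\begin{equation}
\label{eq compat}
y^X - y^{X^\uparrow} \in \theta(P-P) + E_X \qquad \text{for every non-root } X.
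\end{equation}
Its cost is $\sum_X \varphi_X(y^X)$.
Condition \eqref{eq compat} involves only a node and its parent, and it can be tested by linear programming.
So dynamic programming from the leaves to the root finds a selection $(y^X)$ of least cost. We show below that a selection exists.

For each non-root $X$, compute $z^X_+, z^X_- \in P$ with $y^X - y^{X^\uparrow} \in \theta(z^X_+ - z^X_-) + E_X$.
For each node $Y$, define
\begin{equation}
\label{eq repair}
x^Y := \frac{1}{1+(N-1)\theta} \Big( y^Y + \theta \sum_{X \supseteq Y} z^X_- + \theta \sum_{X \not\supseteq Y} z^X_+ \Big),
\end{equation}
where $X$ ranges over the $N-1$ non-root nodes.
This is a convex combination of points of $P$.
If $Y$ is not the root, then $X=Y$ is the only node that contains exactly one of $Y$ and $Y^\uparrow$. Hence
$$
(1+(N-1)\theta)(x^Y - x^{Y^\uparrow}) = y^Y - y^{Y^\uparrow} + \theta (z^Y_- - z^Y_+) \in E_Y .
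$$
So Lemma~\ref{lem glue} applies, and we return the point $x \in P$ that it produces.

\smallskip\noindent\textbf{Approximation guarantee.}
Let $x^*$ minimize $f$ on $P$.
For each node $X$, Lemma~\ref{lem spanner}(ii) gives $u^X \in P$ and $g \in \mathcal G_X$ such that $\hat x^X := (1-\theta)x^* + \theta u^X$ lies in $g + K_X$.
Let $\hat y^X \in \mathcal L_X$ be the point computed for this $g$.
Then $\hat y^X - \hat x^X \in K_X$, so by \eqref{eq spaces}
$$
\hat y^X - \hat y^{X^\uparrow} \in \theta(u^X - u^{X^\uparrow}) + E_X .
$$
Thus $(\hat y^X)$ is a selection.
By Lemmas~\ref{lem quad}(i) and~\ref{lem balance}(iv), $\varphi_X(\hat y^X) \le \varphi_X(\hat x^X) \le \varphi_X(x^*) + 4\theta\Gamma$.
Summing over the nodes shows that the least cost is at most $f(x^*) + 4N\theta\Gamma$.

By \eqref{eq repair}, we have $x^Y = (1-\theta')y^Y + \theta' z$ for some $z \in P$ and some $\theta' \le (N-1)\theta$.
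Hence $\varphi_Y(x^Y) \le \varphi_Y(y^Y) + 4(N-1)\theta\Gamma$.
Lemma~\ref{lem glue} and the invariance in Lemma~\ref{lem balance} give $\varphi_Y(x) = \varphi_Y(x^Y)$ for every node $Y$. Therefore
$$
f(x) = \sum_Y \varphi_Y(x^Y) \le f(x^*) + 4N\theta\Gamma + 4N(N-1)\theta\Gamma = f(x^*) + \epsilon \osc_P f .
$$

\smallskip\noindent\textbf{Running time.}
Each list has at most $(4q+1)^{3k}$ points, where $q = O(k^3N^2/\epsilon)$.
Building the lists and testing \eqref{eq compat} thus takes $O(N(4q+1)^{6k})$ linear and convex quadratic programs.
The data of each program are obtained from the input by a bounded number of polynomial-time computations, regardless of the depth of the layout.
The values in the dynamic program, and the sums in \eqref{eq repair} and in Lemma~\ref{lem glue}, have at most $N$ terms.
So all numbers have polynomial size.
\end{proof}

\section{Approximating mixed integer quadratic programs}
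\label{sec int}

\subsection{Auxiliary results}

We use two known facts.
First, a mixed integer linear program (MILP) with $p$ integer variables can be solved in time $\gamma(p)$ times a fixed polynomial in its size, and the solution returned has polynomial size \cite{Len} (see also \cite{dP25}).
Second, we use the flatness theorem in the following form \cite[Section~VII.8]{Bar}. If a convex body in $\R^r$ contains no point of a full-rank lattice, then some nonzero linear form that is integral on the lattice has oscillation at most $r^{5/2}$ on the body.

\begin{lemma}
\label{lem box}
One can compute in polynomial time an integer $\beta$ with the following property.
If $S \cap [-\beta,\beta]^n \subseteq S' \subseteq S$, then $S'$ is empty only if $S$ is, and every $\epsilon$-approximate solution over $S'$ is an $\epsilon$-approximate solution over $S$.
\end{lemma}

\begin{proof}
By \cite[Theorem~10.2]{Sch}, we can compute an integer $\beta_0$ such that $P$, if nonempty, is the sum of a polytope in $[-\beta_0,\beta_0]^n$ and a cone generated by integer vectors in $[-\beta_0,\beta_0]^n$.
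Let $\beta := (n+1)\beta_0$.
By Carath\'eodory's theorem, each $x \in S$ is a point of that polytope plus a nonnegative combination of at most $n$ generators.
Let $d$ be the same combination with its coefficients rounded down.
Then $x' := x - d$ lies in $S \cap [-\beta,\beta]^n$, and $x' + jd \in S$ for all integers $j \ge 0$.
If $\osc_S f$ is finite, the polynomial $j \mapsto f(x'+jd)$ is bounded on these integers, hence constant. So $f(x) = f(x')$, and $f(S') = f(S)$.
If $\osc_S f$ is infinite, every feasible point is $\epsilon$-approximate.
\end{proof}

Call a nonempty polytope $Q$ \emph{$\theta$-dense} if, for every $x \in Q$, the set $(1-\theta)x + \theta Q$ contains a point of $\Z^p \times \R^{n-p}$.

\begin{lemma}[Covering by dense slices]
\label{lem slices}
Let $P$ be bounded, let $p \ge 1$, and let $\theta \in (0,1]$ be a rational of size $L^{O(1)}$.
In time $\gamma(p)(2p/\theta)^{O(p)}L^{O(1)}$ one can compute at most $(5p^4/\theta)^p$ polytopes that are $\theta$-dense and together cover $S$.
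Each of them is obtained from $P$ by adding at most $p$ equations of size $L^{O(1)}$.
\end{lemma}

\begin{proof}
\textbf{The algorithm.}
Let $\pi$ be the projection onto the first $p$ coordinates.
We recursively process polytopes $Q' \subseteq P$, starting with $Q' = P$.
If $Q' \cap S$ is empty, we discard $Q'$.
Otherwise, we find affinely independent points of $\pi(Q' \cap S)$ that span its affine hull $\mathcal A$. This takes $O(p^2)$ MILPs, used like the linear programs in the first phase of the proof of Lemma~\ref{lem spanner}.
Let $Q := P \cap \pi^{-1}(\mathcal A)$, which contains $Q' \cap S$.

Apply Lemma~\ref{lem spanner} to $Q$ with $K = \ker \pi$. Since $\pi(Q)$ has affine hull $\mathcal A$, we have $r = \dim \mathcal A$.
We then search for $a \in \Z^p$ with
\begin{equation}
\label{eq flat}
|a^\T \pi(d^i)| \le p^3/\theta \ \text{ for all } i, \qquad a^\T \pi(d^j) > 0 \ \text{ for some } j.
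\end{equation}
After clearing denominators, this amounts to $r$ integer linear programs.
If there is no such $a$, we output $Q$.
Otherwise, Lemma~\ref{lem spanner}(i) shows that $a^\T \pi(x)$ ranges over an interval of length at most $4p^4/\theta$ on $Q$.
For each of the at most $5p^4/\theta$ integers $b$ in this interval, we process $\{x \in Q : a^\T \pi(x) = b\}$.

\smallskip\noindent\textbf{Correctness.}
Branching loses no point of $S$, so the output covers $S$.
Let $Q$ be in the output.
If $r = 0$, then $\pi(Q)$ is a single integer point, and $Q$ is $\theta$-dense.
Let $r \ge 1$ and $x \in Q$.
The set $\pi((1-\theta)x+\theta Q) \subseteq \mathcal A$ contains a translate of the simplex with vertices $0,\theta\pi(d^1),\dots,\theta\pi(d^r)$.
The set $\mathcal A \cap \Z^p$ is a translate of the lattice $\Lambda$ of all integer points in the span of the $\pi(d^i)$.
A basis of $\Lambda$ extends to a basis of $\Z^p$, so every linear form on this span that is integral on $\Lambda$ is given by some $a \in \Z^p$.
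If the form is nonzero, its oscillation on the simplex exceeds $p^3 \ge r^{5/2}$, because neither $a$ nor $-a$ satisfies \eqref{eq flat}.
By the flatness theorem, the translated simplex contains an integer point. So $Q$ is $\theta$-dense.

\smallskip\noindent\textbf{Running time.}
A vector $a$ satisfying \eqref{eq flat} defines a form that is not constant on $\mathcal A$. So $\dim \mathcal A$ drops at each branching, and the depth is at most $p$.
Each $\mathcal A$ is spanned by integer points of $\pi(P)$, which have size $L^{O(1)}$.
It is therefore described by at most $p$ equations of size $L^{O(1)}$, and sizes do not accumulate along the recursion.
\end{proof}

\subsection{Proof of Theorem~\ref{th main}}

\begin{proof}
\textbf{Step 1: Bounded polyhedron.}
Let $\beta$ be given by Lemma~\ref{lem box}.
Form a nonsingular $n \times n$ matrix $B$ from a row basis of $W$ and suitable unit vectors.
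Add the constraints $-\beta' \le (Bx)_i \le \beta'$ for $i=1,\dots,n$, where $\beta'$ is $\beta$ times the largest $\ell_1$-norm of a row of $B$.
These constraints hold on $[-\beta,\beta]^n$, so by Lemma~\ref{lem box} it suffices to solve the new instance.

The inertia width has not increased.
Indeed, Lemma~\ref{lem add}(a) applies to each new row that is plus or minus a row of $W$, if we place it in the leaf of that row. Lemma~\ref{lem add}(b) applies to all remaining new rows together.
From now on $P$ and $S$ refer to the new instance. It has $m+2n$ constraints, $P$ is bounded, and $\rank W = n$.
We test with one MILP whether $S$ is empty, and if so we stop.

\smallskip\noindent\textbf{Step 2: Layout.}
Proposition~\ref{prop layout} gives a layout of width at most $4\omega+5$. It has fewer than $2(m+2n)$ nodes.

\smallskip\noindent\textbf{Step 3: Continuous problems and rounding.}
Let $\theta := \epsilon/16$.
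Cover $S$ by $\theta$-dense polytopes using Lemma~\ref{lem slices}. If $p = 0$, use $P$ alone.
By Lemma~\ref{lem add}, each polytope $Q$ of the cover has a layout of width at most $4\omega+5+p$ with the same number of nodes.
Proposition~\ref{prop cont} gives $x^Q \in Q$ with $f(x^Q) \le \min_Q f + \frac\epsilon4 \osc_Q f$.
Since $Q$ is $\theta$-dense, one MILP gives a point $\tilde x^Q \in S$ that lies in $(1-\theta)x^Q + \theta Q$.
We return a point $\tilde x^Q$ of least objective value.

\smallskip\noindent\textbf{Approximation guarantee.}
Let $Q$ be a polytope of the cover that contains a minimizer of $f$ on the compact set $S$.
By density and Lemma~\ref{lem quad}(i), every value of $f$ on $Q$ is within $4\theta \osc_Q f$ of a value of $f$ on $S$.
Hence $\osc_Q f \le \osc_S f + 8\theta \osc_Q f$. Since $\theta \le 1/16$, this gives $\osc_Q f \le 2 \osc_S f$.
Using Lemma~\ref{lem quad}(i) once more,
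$$
f(\tilde x^Q) \le f(x^Q) + 4\theta \osc_Q f \le \min\nolimits_Q f + \tfrac\epsilon2 \osc_Q f \le \min\nolimits_S f + \epsilon \osc_S f .
$$

\smallskip\noindent\textbf{Running time.}
Step 2 takes time $(m+n)^{O(\omega+1)}L^{O(1)}$.
Step 3 treats $(2(p+1)/\epsilon)^{O(p)}$ polytopes.
Each requires one MILP and one call to Proposition~\ref{prop cont} with $k = O(p+\omega+1)$ and $N = O(m+n)$.
Since $p \le n$ and $\omega \le k_- \le n$, the total is $\gamma(p)((m+n)/\epsilon)^{O(p+\omega+1)}L^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor classes}]
By Lemma~\ref{lem box}, we may add the bounds $-\beta \le x_i \le \beta$, after which $\rank W = n$.
Each new constraint involves one variable. So the structures (a) and (b) are preserved, and in case (c) the treewidth is at most $\max\{\tau,1\}$.
The result now follows from Proposition~\ref{prop classes} and Theorem~\ref{th main}.
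\end{proof}

\end{document}
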